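# Few distinct exponents suffice: global training and degrees of freedom of univariate fractional polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study least squares regression by $n$-term fractional polynomials in one variable, with inputs in $[a,b]$, exponents in $[T_1,T_2]$ and unrestricted coefficients. Let $\Lambda=\max\{2,(T_2-T_1)\log(b/a)\}$. We prove that, on every weighted design, the span of $n$ powers is within $\varepsilon$ of an $n$-dimensional model with repeated powers that has only $O(\sqrt\Lambda\log^3(\Lambda/\varepsilon))$ distinct exponents. For suitable weights this is optimal up to logarithms when $\sqrt\Lambda\le n\le\Lambda/8$. For $n\ge50\Lambda$, the number drops to $O(\log(\Lambda/\varepsilon))$. Two consequences follow. First, for any $l$ scattered examples, the nonconvex training problem can be solved globally, to additive error $\varepsilon\|y\|^2$, in $C(\Lambda)(l/\varepsilon)^{O(1)}$ operations on real numbers, with $n$ part of the input. Second, for fixed designs with Gaussian noise of known variance, a structural risk that charges nothing for the exponents performs within a factor $1+\eta$ of an oracle that knows the best exponents. The remainder does not depend on $n$ and is polylogarithmic in $l$ and the signal-to-noise ratio for fixed $\Lambda$ and $\eta$.

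*Keywords:* Learning algorithm; Learning theory; Fractional polynomial; Model selection; Total positivity

## 1. Introduction

A model with nonlinear parameters can adapt its basis functions to the examples. This freedom usually has two costs. The estimation error grows because more parameters are fitted, and the empirical risk becomes nonconvex, so that the minimizer analyzed in theory may be out of reach in computation.

Fractional polynomial models (FPM),

$$f(x)=\sum_{i=1}^n c_ix^{t_i},\qquad c_i,t_i\in\mathbb R,\quad x>0,$$

are a basic instance. Royston and Altman (1994) introduced them into regression practice and counted about two degrees of freedom per term. Lei, Ding and Ding (2014) let the exponents vary continuously. They showed that the pseudo-dimension equals that of sparse polynomials, whose capacity had been studied by Karpinski and Werther (1993), and they derived a structural risk of Schwarz type. They constructed their models by variable projection (Golub & Pereyra, 1973), which eliminates the coefficients and then searches locally over the exponents. Two questions remain: whether the global minimum can be found efficiently, and how much the search over exponents really adds to the estimation error.

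In the variable $\log x$, this is the classical problem of fitting real exponentials. For equally spaced data it has a Hankel structure (Gillard & Usevich, 2022), and global solutions can be obtained from multiparameter eigenvalue problems (Vermeersch, Lagauw & De Moor, 2025). Chen, Kane, Price and Song (2016) treat imaginary exponents when the learner chooses the sample points. These methods do not apply to arbitrary scattered data. There a grid search takes time exponential in $n$, and we know of no earlier worst-case guarantee that avoids this dependence.

Lanczos (1956) observed that quite different exponents can give nearly the same function. However, approximating each power separately says little about the span of $n$ powers. With unrestricted coefficients, that span is governed by cancellations, and an irregular design can amplify them without bound.

In this paper, we show that the whole span can be approximated with few distinct exponents, on every design and without increasing the dimension. For inputs in $[a,b]$ and exponents in $[T_1,T_2]$, the relevant parameter is $\Lambda=\max\{2,(T_2-T_1)\log(b/a)\}$. Up to logarithmic factors, and in the worst case over weighted designs, the number of distinct exponents needed is as follows.

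| Number of terms | Distinct exponents needed |
|---|---|
| $n\le\sqrt\Lambda$ | $n$ |
| $\sqrt\Lambda\le n\le\Lambda/8$ | $\sqrt\Lambda$ |
| $n\ge50\Lambda$ | $1$ |

For fixed ranges of inputs and exponents, as in Lei et al. (2014), this gives a fully polynomial additive approximation scheme for the variable projection problem, in the real number model. For Gaussian noise, it shows that an $n$-term model has $(1+o(1))n$ degrees of freedom, rather than $2n$, once $n$ exceeds $\sqrt\Lambda$ by a factor polylogarithmic in $\Lambda$ and the sample size.

The closest work in method concerns sums of independent Bernoulli variables. Daskalakis and Papadimitriou (2015) covered that class by matching power sums of the parameters. Diakonikolas, Kane and Stewart (2016) reduced the number of distinct parameters and then solved small polynomial systems. We borrow both ideas, together with the truncation of the logarithm of a zero-free function (Barvinok, 2016). We also use the Harish-Chandra–Itzykson–Zuber integral, which Yarotsky (2013) applied to exponential interpolation and Khare and Tao (2021) applied to generalized Vandermonde determinants. The main new step is an argument from total positivity which finds, on any design, a group of exponents that can be merged while all the others stay fixed.

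Section 2 sets up the problem and states the main theorem, which is proved in Section 3. Section 4 bounds the capacity from above and below. Section 5 analyzes the structural risk, Section 6 gives the training algorithm, and Section 7 concludes.

## 2. Statement of the problem

Fix $0<a<b$ and $T_1<T_2$. A *design* consists of points $x_1<\dots<x_l$ in $[a,b]$ and arbitrary weights $w_j>0$. Repeated observations at a point are represented by their mean and an integer weight. Functions on the design carry the norm $\|f\|^2=\sum_jw_jf(x_j)^2$.

For $t\in\mathbb R^n$ with $1\le n\le l$, let $V_t$ be the span, on the design, of the functions

$$x^\tau,\quad x^\tau\log x,\quad\dots,\quad x^\tau(\log x)^{k-1},$$

where $\tau$ runs over the distinct coordinates of $t$ and $k$ is the multiplicity of $\tau$. This is the repeated powers convention of Royston and Altman (1994). We write $|t|=n$ and denote the orthogonal projection onto $V_t$ by $P_t$. As Section 3.1 shows, $\dim V_t=n$ and $P_t$ is continuous in $t$. Allowing repetitions therefore does not change the infimum of the empirical risk, and the training problem is

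$$\min_{t\in[T_1,T_2]^n}\|y-P_ty\|^2.\tag{2.1}$$

Matrices and projections carry the operator norm. If $\|P_t-P_{t'}\|\le\varepsilon$, the objective values at $t$ and $t'$ differ by at most $\varepsilon\|y\|^2$ for every $y$.

Throughout, $C$ and $c$ denote positive absolute constants, $0<\varepsilon\le1/2$, and

$$\Lambda=\max\{2,(T_2-T_1)\log(b/a)\},\qquad L=\log(\Lambda/\varepsilon).$$

**Theorem 1.** *For every design, every $n\le l$ and every $t\in[T_1,T_2]^n$, there is $t'\in[T_1,T_2]^n$ with $\|P_t-P_{t'}\|\le\varepsilon$ whose coordinates take at most $C\sqrt\Lambda\,L^3$ distinct values. If $n\ge50\Lambda$, then $t'$ can be chosen independently of the design, with at most*

$$C\Big(1+\frac{L}{\log(n/\Lambda)}\Big)$$

*distinct values.*

In the proofs we put $u=(T_2-T_1)\log(x/a)/\Lambda$, map the exponents affinely onto $[0,\Lambda]$, and absorb the factor $x^{T_1}$ into the weights and the data. This is an isometry. The design becomes $0\le u_1<\dots<u_l\le1$, and the powers become the functions $e^{tu}$ with $t\in[0,\Lambda]$.

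## 3. Approximation by models with few distinct exponents

### 3.1. An integral representation

For $t,z\in\mathbb R^k$, let $U$ be Haar distributed on the unitary group $U(k)$, and define

$$H(t,z)=\mathbb E\exp\Big(\sum_it_iX_{ii}\Big),\qquad X=U\operatorname{diag}(z)U^*.$$

By unitary invariance, $H$ is symmetric in $t$, and $\mathbb Ee^{\operatorname{tr}(AX)}=H(\operatorname{spec}A,z)$ for Hermitian $A$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that

$$\det(e^{t_iz_j})=c_k\Delta(t)\Delta(z)H(t,z),\tag{3.1}$$

where $\Delta(t)=\prod_{i<j}(t_j-t_i)$ and $c_k=1/\prod_{j<k}j!$.

Let $e[t_1,\dots,t_i]$ be the divided difference of $s\mapsto e^{su}$. These functions, for $i=1,\dots,n$, span $V_t$. By (3.1), their exterior product in orthonormal coordinates is $c_nh(t)$, where

$$h(t)=\Big(\Delta(u_J)\,H(t,u_J)\prod_{j\in J}w_j^{1/2}\Big)_{J\subset\{1,\dots,l\},\ |J|=n}.$$

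All coordinates of $h(t)$ are positive, so $\dim V_t=n$. Put $F(t)=\log\|h(t)\|$ for $t\in\mathbb R^n$, using the Euclidean norm.

**Lemma 2.** *For $s,t\in\mathbb R^n$,*

$$\|P_t-P_s\|\le\frac{\|h(t)-h(s)\|}{\|h(t)\|}\le e^{\|t-s\|_1}-1.$$

*The function $F$ is smooth, symmetric and convex, with $0\le\partial_iF\le1$. If $t_i\le t_j$, then $\partial_iF(t)\le\partial_jF(t)$.*

**Proof.** The cosine of the angle between $h(t)$ and $h(s)$ is the product of the cosines of the principal angles between $V_t$ and $V_s$. Its sine is therefore at least the sine of the largest principal angle, which is $\|P_t-P_s\|$. This gives the first inequality.

The second inequality and the bounds on $\partial_iF$ follow from $0\le X_{ii}\le1$. The function $\|h\|^2$ is a sum of log-convex functions, so $F$ is convex. The last assertion is the monotonicity of $\nabla F$, applied to $t$ and to $t$ with coordinates $i,j$ exchanged. ∎

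### 3.2. Matching power sums

We need a zero-free region for $H$ whose radius is proportional to the dimension. Such a region was conjectured by Goulden, Guay-Paquet and Novak (2014) and is treated by Novak (2020), so we do not claim the statement as new. We give a direct proof with an explicit constant. It combines the gradient estimate of Bakry and Émery (1985) with a maximum principle in the complex domain, in the spirit of Sjöstrand and Wang (1999).

**Lemma 3.** *If $A,B$ are complex $k\times k$ matrices with $\|A\|\|B\|\le k/100$, then $\mathbb Ee^{\operatorname{tr}(AUBU^*)}\ne0$.*

**Proof.** Let $(E_a)$ be an orthonormal basis of the anti-Hermitian matrices for the inner product $-\operatorname{tr}(EE')$. For every complex matrix $M$,

$$M=-\sum_a\operatorname{tr}(ME_a)E_a,\qquad\sum_a[E_a,[E_a,M]]=-2kM+2\operatorname{tr}(M)I.$$

For holomorphic $f$ on $GL_k(\mathbb C)$, set $D_Mf(g)=\frac{d}{d\theta}f(ge^{\theta M})|_{\theta=0}$ and $D_a=D_{E_a}$. Then $D_M$ is complex linear in $M$, we have $[D_M,D_N]=D_{[M,N]}$, and $\mathcal L=\sum_aD_a^2$ commutes with every $D_M$.

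Let $\Phi_0(g)=e^{\operatorname{tr}(AgBg^{-1})}$, and let $\Phi_\tau(g)$ be the average of $\Phi_0(gU)$ against the heat kernel of $U(k)$ at time $\tau$. Then $\Phi_\tau$ is holomorphic and unchanged when $g$ is multiplied by a scalar. The equation $\partial_\tau\Phi=\mathcal L\Phi$ holds on $U(k)$, hence on $GL_k(\mathbb C)$.

Where $\Phi\ne0$, write locally $\varphi=\log\Phi$ and put $G=\sum_a(D_a\varphi)E_a$. Thus $D_M\varphi=-\operatorname{tr}(GM)$ and $\operatorname{tr}G=0$. Apply $D_b$ to $\partial_\tau\varphi=\mathcal L\varphi+\sum_a(D_a\varphi)^2$. The commutator term is $2D_{[E_b,G]}\varphi=-2\operatorname{tr}(G[E_b,G])=0$, so

$$\partial_\tau G=\mathcal LG+2D_GG.\tag{3.2}$$

By antisymmetry,

$$\sum_a[E_a,D_aG]=\tfrac12\sum_{a,b}(D_{[E_a,E_b]}\varphi)[E_a,E_b]=\tfrac12\sum_a[E_a,[G,E_a]]=kG.$$

The curves $\Gamma_a(\theta)=e^{\theta E_a/2}G(ge^{\theta E_a})e^{-\theta E_a/2}$ therefore satisfy

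$$\sum_a\Gamma_a''(0)=\mathcal LG+kG-\tfrac k2G=\mathcal LG+\tfrac k2G.\tag{3.3}$$

Put $\beta(\tau)=e^{-k\tau/4}$ and $\Omega_\tau=\{g:\log(\|g\|\|g^{-1}\|)\le\beta(\tau)\}$. These sets decrease with $\tau$. They are compact modulo scalars, invariant under multiplication by unitary matrices, and connected by piecewise smooth paths, by polar decomposition. We claim that for all $\tau\ge0$,

$$\Phi_\tau\ne0\quad\text{and}\quad\|G\|<\tfrac{k}{16}\beta(\tau)\quad\text{on }\Omega_\tau.\tag{3.4}$$

At $\tau=0$ this holds because $\|G\|=\|[B,g^{-1}Ag]\|\le2ek/100<k/16$.

Suppose that (3.4) fails. By compactness there is a first time $\tau>0$ of failure. By continuity, $\|\sum_a(D_a\Phi_\tau)E_a\|\le\frac k{16}\beta(\tau)|\Phi_\tau|$ on $\Omega_\tau$. If $\Phi_\tau$ had a zero there, Gronwall's inequality along paths would make it vanish on $U(k)$. This is impossible, since the heat semigroup is injective. Hence $\|G\|$ attains the value $\frac k{16}\beta(\tau)$ at some $g\in\Omega_\tau$.

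Choose a real linear functional $\ell$ of norm one with $\ell(G)=\|G\|$ at this point. Each function $\ell(\Gamma_a(\theta))$ is maximal at $\theta=0$, so (3.3) gives

$$-\ell(\mathcal LG)\ge\tfrac k2\|G\|.$$

On the other hand, for small $\theta\ge0$ the point $ge^{2\theta G}$ lies in $\Omega_{\tau-\theta}$, because $\beta(\tau)+4\theta\|G\|\le\beta(\tau-\theta)$. At that point and at time $\tau-\theta$, the value of $\ell(G)$ is at most $\frac k{16}\beta(\tau-\theta)$, with equality for $\theta=0$. Differentiating and using (3.2) gives $-\ell(\mathcal LG)\le\frac k4\|G\|$. This contradiction proves (3.4).

For large $\tau$, (3.4) implies $|\Phi_\tau(U)/\Phi_\tau(I)-1|<1/2$ on $U(k)$. Thus $\mathbb E\Phi_0(U)=\mathbb E\Phi_\tau(U)\ne0$. ∎

For an integer $K\ge1$, call $s,s'\in\mathbb R^k$ *$K$-matched* if $\sum_is_i^j=\sum_i(s_i')^j$ for $1\le j\le K$.

**Lemma 4.** *Let $Q$ be a closed interval of length $\lambda>0$.*

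*(a) Every $s\in Q^k$ is $K$-matched to some $s'\in Q^k$ with at most $K+2$ distinct coordinates.*

*(b) Suppose that $z\in[\alpha-R,\alpha+R]^k$ and $q:=k/(50\lambda R)\ge2$. If $s,s'\in Q^k$ are $K$-matched, then*

$$|\log H(s,z)-\log H(s',z)|\le k^2q^{-K}.$$

**Proof.** (a) Maximize the power sum of order $K+1$ over the compact set of vectors in $Q^k$ matched to $s$. If a maximizer had $K+1$ distinct coordinates in the interior of $Q$, the first $K+1$ power sums would have a nonsingular Jacobian in those coordinates. The last sum could then be increased with the others fixed.

(b) Centering $Q$ at zero and subtracting $\alpha$ from $z$ preserves both the matching and the ratio $H(s,z)/H(s',z)$. By Lemma 3, $g(\zeta)=\log H(\zeta s,z)$ is then holomorphic for $|\zeta|\le q$, with $g(0)=0$ and $\operatorname{Re}g\le k^2/100$. Carathéodory's inequality bounds its $j$th Taylor coefficient by $k^2q^{-j}/50$.

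That coefficient is a symmetric polynomial of degree $j$ in $s$, hence a polynomial in the first $j$ power sums. The coefficients for $s$ and $s'$ thus agree up to order $K$. Summing the remaining terms at $\zeta=1$ proves the claim. ∎

The next lemma localizes this estimate to a group of exponents. Given an index set $I$ and $s\in\mathbb R^I$, let $t^s$ be $t$ with its coordinates in $I$ replaced by $s$.

**Lemma 5.** *Let $|I|=k>K$ and $n^22^{-K}\le1$. Let $Q$ be a closed interval of length $\lambda>0$, and let $Q^*$ be the set of points within $2400\lambda$ of $Q$. Suppose that, for some $\alpha$,*

$$\alpha\le\partial_iF(t^s)\le\alpha+\frac{k}{400\lambda}\qquad\text{for all }i\in I,\ s\in(Q^*)^I.\tag{3.5}$$

*If $s,s'\in Q^I$ are $K$-matched, then $\|P_{t^s}-P_{t^{s'}}\|\le6n^22^{-K}$.*

**Proof.** Put $R=k/(100\lambda)$ and $\theta=2400\lambda$. In the expectation defining each coordinate of $h(t^s)$, let $Y$ be the $I\times I$ submatrix of $X$. Write $h(t^s)=h_0(s)+h_1(s)$, where $h_0$ is the contribution of the event $\|Y-\alpha\|\le R$.

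Conjugating $X$ by a unitary matrix acting on the coordinates in $I$ preserves its law, this event, and the diagonal entries outside $I$. In $h_0(s)$ we may therefore replace $\exp(\sum_{i\in I}s_iY_{ii})$ by $H(s,\operatorname{spec}Y)$. Lemma 4(b), with $q=2$, gives

$$\|h_0(s)-h_0(s')\|\le2n^22^{-K}\|h(t^s)\|.\tag{3.6}$$

Take a $1/4$-net of the unit sphere of $\mathbb C^k$ with at most $81^k$ points. If $\|Y-\alpha\|>R$, some $v$ in the net has $|v^*Yv-\alpha|>R/2$. The indicator of this event is thus at most

$$\sum_{v,\pm}\exp\big(\pm\theta(v^*Yv-\alpha)-\theta R/2\big).$$

Let $s(v,\pm)$ be the spectrum of $\operatorname{diag}(s)\pm\theta vv^*$. Coordinatewise,

$$0\le h_1(s)\le\sum_{v,\pm}e^{\mp\theta\alpha-\theta R/2}\,h\big(t^{s(v,\pm)}\big).$$

Under each perturbation, the ordered eigenvalues all move in one direction, by a total of $\theta$, and stay in $Q^*$. Hence (3.5) gives $F(t^{s(v,\pm)})\le F(t^s)\pm\theta\alpha+\theta R/4$. Since $\theta R/4=6k$,

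$$\|h_1(s)\|\le2\cdot81^ke^{-6k}\|h(t^s)\|\le2\cdot4^{-k}\|h(t^s)\|.$$

The same bound holds for $s'$. We may assume $\|h(t^{s'})\|\le\|h(t^s)\|$, and the result follows from (3.6) and Lemma 2. ∎

### 3.3. Interaction between exponents

Condition (3.5) must hold for all positions of a whole group of exponents. To verify it, we control how moving one exponent affects the derivative of $F$ in another. The tool is total positivity (Karlin, 1968).

**Lemma 6.** *Let $t_i=s$, and move another coordinate of $t$ from $p$ to $p'$, both at distance at least $d>0$ from $s$. Then $\partial_iF$ increases by at most $2/d$ in each of the cases*

$$\text{(i)}\ \ p'\le p<s,\qquad\qquad\text{(ii)}\ \ p<s<p'.$$

**Proof.** Let $\nu\in\mathbb R^{n-2}$ list the remaining coordinates. Put $\gamma(s)=(I-P_\nu)e[\nu,s]$, and let $\omega$ be the exterior product of the divided difference basis of $V_\nu$. (If $n=2$, take $P_\nu=0$ and $\omega=1$.) For $\mathbf p=(p_1<\dots<p_q)$,

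$$\omega\wedge\gamma(p_1)\wedge\dots\wedge\gamma(p_q)=c_{n-2+q}\,\Delta(\mathbf p)\,h(\nu,\mathbf p),\tag{3.7}$$

where both sides vanish if $n-2+q>l$. Take inner products of two such expressions and use $\gamma\perp V_\nu$. It follows that all minors, with increasing arguments, of the kernel

$$\kappa(p,s)=\frac{\langle\gamma(p),\gamma(s)\rangle}{\|\gamma(p)\|\,\|\gamma(s)\|}$$

are nonnegative, and that $0<\kappa(p,s)<1$ for $p\ne s$. The case $q=2$ of (3.7) also gives

$$\partial_sF(\nu,p,s)=\psi(p,s)-\frac1{s-p}+\partial_s\log\|\gamma(s)\|,\qquad\psi=\tfrac12\partial_s\log(1-\kappa^2).$$

It suffices to show that $\psi(p',s)\le\psi(p,s)$.

For $p<s<s'$, the minor with rows $p,s$ and columns $s,s'$ gives $\kappa(p,s')\le\kappa(p,s)\kappa(s,s')\le\kappa(p,s)$. Together with the mirror inequality, this shows that $\kappa$ does not increase as its arguments move apart. Hence $\psi(p,s)\ge0$ for $p<s$ and $\psi(p,s)\le0$ for $p>s$, which proves (ii).

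For (i), let $p<s$ and denote partial derivatives by subscripts. We have just seen that $\kappa_p\kappa_s\le0$. Divide the minor with rows $p,p+\delta,s$ and columns $p,s,s+\delta$ by $\delta^2$, and let $\delta\downarrow0$. This gives

$$0\le W:=\det\begin{pmatrix}1&\kappa&\kappa_s\\0&\kappa_p&\kappa_{ps}\\\kappa&1&0\end{pmatrix}=-(1-\kappa^2)\kappa_{ps}-\kappa\kappa_p\kappa_s.$$

Direct differentiation yields $\partial_p\psi=(\kappa W-\kappa_p\kappa_s)/(1-\kappa^2)^2\ge0$, which proves (i). ∎

**Lemma 7.** *Let $I,I'$ be index sets of size $k$. Suppose that the coordinates $t_I$ lie in a closed interval $Q^*$, that the coordinates $t_{I'}$ are at least $\max Q^*+2d$, and that $t_j\ge\max t_{I'}+d$. Then*

$$\partial_iF(t^s)\le\partial_jF(t)+4k/d\qquad\text{for all }i\in I,\ s\in(Q^*)^I.$$

*In the mirror situation, with $I'$ and $j$ on the left, $\partial_iF(t^s)\ge\partial_jF(t)-4k/d$.*

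**Proof.** Start from $t^s$ and raise coordinate $i$ to $\max Q^*+d$. By convexity, $\partial_iF$ does not decrease. Next move the $k$ coordinates in $I'$, one at a time, to the original values $t_I$, and call the result $\bar t$. Each of these moves reverses a move of type (ii). By Lemmas 6 and 2,

$$\partial_iF(t^s)\le\partial_iF(\bar t)+2k/d\le\partial_jF(\bar t)+2k/d.$$

After exchanging the labels $I$ and $I'$, the vector $\bar t$ arises from $t$ by lowering the $k$ coordinates in $I'$. Relative to coordinate $j$, these are moves of type (i). Hence $\partial_jF(\bar t)\le\partial_jF(t)+2k/d$.

The substitution $(t,u)\mapsto(-t,1-u)$ replaces $\partial_iF$ by $1-\partial_iF$ and gives the mirror statement. ∎

### 3.4. Proof of Theorem 1

Suppose first that $n\ge50\Lambda$. Apply Lemma 4 with $k=n$, $Q=[0,\Lambda]$ and $\alpha=R=1/2$, so that $q=n/(25\Lambda)\ge2$. Take

$$K=\Big\lceil\frac{\log(2n^2/\varepsilon)}{\log q}\Big\rceil\le C\Big(1+\frac L{\log(n/\Lambda)}\Big).$$

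We obtain $t'$, independent of the design, with at most $K+2$ distinct coordinates. Corresponding coordinates of $h(t)$ and $h(t')$ differ by a factor between $e^{-\varepsilon/2}$ and $e^{\varepsilon/2}$. Lemma 2 completes this case.

Now let $n<50\Lambda$ and $K=\lceil\log_2(6n^3/\varepsilon)\rceil\le CL$. Suppose that $t$ has $N>C\sqrt\Lambda L^3$ distinct values, with $C$ sufficiently large. We show that $N$ can be reduced while $P_t$ changes by at most $\varepsilon/n$. At most $n$ such steps then prove the theorem.

Form $\lfloor N/(K+3)\rfloor$ disjoint groups of $K+3$ consecutive distinct values. For each group, let $Q$ be its convex hull, $\lambda$ the length of $Q$, $I$ the set of indices with $t_i\in Q$, and $k=|I|$. By Lemmas 4(a) and 5, it is enough to find one group satisfying (3.5).

A group with $\lambda\le1/400$ satisfies (3.5) with $\alpha=0$. Otherwise every group has $1/400<\lambda\le\Lambda$ and $k<50\Lambda$. By dyadic pigeonholing, there are $\lambda_0,k_0$ such that at least $cN/(K\log^2\Lambda)$ groups satisfy

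$$\lambda_0/2<\lambda\le\lambda_0,\qquad k_0/2<k\le k_0.$$

Put $d=6400\lambda_0$. The hulls of these groups are disjoint and longer than $\lambda_0/2$. Keeping a fixed fraction of them, we get groups $I_1,\dots,I_M$, ordered from left to right, whose hulls are separated by gaps of at least $3d$. Our assumption on $N$ ensures $M\ge100\sqrt\Lambda$. The gaps also force $\lambda_0\le\Lambda/M$.

Choose an index $j\in I_g$ for each $g$ and put $m_g=\partial_jF(t)$. By Lemma 2, $0\le m_1\le\dots\le m_M\le1$. Hence some $g$ with $4\le g\le M-3$ satisfies

$$m_{g+3}-m_{g-3}\le\frac6{M-6}\le\frac{12}M.$$

Apply Lemma 7 to $I=I_g$, with $Q^*$ as in Lemma 5. On the right, take $I'\subset I_{g+1}\cup I_{g+2}$ and the chosen index of $I_{g+3}$, and make the corresponding choices on the left. The two groups contain more than $k_0$ indices, and the distance conditions hold because $2400\lambda\le d$. All derivatives in (3.5) therefore lie in an interval of length at most

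$$\frac{12}M+\frac{8k}d\le\frac1\lambda\Big(\frac{12\Lambda}{M^2}+\frac k{800}\Big)\le\frac k{400\lambda}.$$

Thus $I_g$ satisfies (3.5). ∎

## 4. Capacity of the hypothesis spaces

Theorem 1 reduces the nonlinear hypothesis space to a short list of linear ones.

**Theorem 8.** *There is an explicit finite set $\mathcal T_n(\varepsilon)\subset[T_1,T_2]^n$, independent of the design, with the following property. On every design with $l\ge n$, each $t\in[T_1,T_2]^n$ satisfies $\|P_t-P_s\|\le\varepsilon$ for some $s\in\mathcal T_n(\varepsilon)$. Moreover,*

$$\log|\mathcal T_n(\varepsilon)|\le\begin{cases}CL\min\{n,\sqrt\Lambda L^3\},&n<50\Lambda,\\[2pt]C(\log n+L^2),&n\ge50\Lambda.\end{cases}$$

**Proof.** Let $r$ be the smaller of $n$ and the bound of Theorem 1 at accuracy $\varepsilon/2$. Take all nondecreasing vectors with at most $r$ distinct values on a uniform grid in $[0,\Lambda]$ with $\lceil4n\Lambda/\varepsilon\rceil$ steps. By Lemma 2, rounding to this grid changes the projection by at most $\varepsilon/2$.

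Such a vector is specified by $r$ grid points and their multiplicities, so $\log|\mathcal T_n(\varepsilon)|\le Cr\log(n\Lambda/\varepsilon)$. The stated bounds follow from $\log(n\Lambda/\varepsilon)\le\log(n/\Lambda)+2L$. ∎

A statistical measure of capacity is the amount of pure noise that the model can fit. Let $\xi$ be a standard Gaussian vector for the inner product of the design, and define

$$\mathrm{df}_n=\mathbb E\max_{t\in[T_1,T_2]^n}\|P_t\xi\|^2.$$

This is the null mean of the likelihood ratio statistic for testing the zero function against the $n$-term model. With fixed exponents it would equal $n$, while counting parameters suggests $2n$.

**Corollary 9.** *On every design, with $D_0=\sqrt\Lambda\log^4(2l\Lambda)$,*

$$n\le\mathrm{df}_n\le n+C\big(\sqrt{nD_0}+D_0\big).$$

**Proof.** The lower bound follows by fixing $t$. Restricting $t$ to $\mathcal T_n(1/(2l))$ changes the expectation by at most $\mathbb E\|\xi\|^2/(2l)=1/2$. The expected maximum of $N$ variables with law $\chi_n^2$ is at most $n+2\sqrt{n\log N}+2\log N$ (Boucheron, Lugosi & Massart, 2013, Section 2.5). Here $\log N\le CD_0$ by Theorem 8. ∎

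The scale $\sqrt\Lambda$ in these results cannot be lowered.

**Theorem 10.** *Let $\Lambda\ge400$, $n\le\Lambda/8$ and $m=\min\{n,\lfloor\sqrt\Lambda/16\rfloor\}$. There is a weighted design with $n+m$ points on which $\mathrm{df}_n\ge n+m/2$, and on which $2^m$ of the projections $P_t$, $t\in[T_1,T_2]^n$, are pairwise more than $1/2$ apart.*

**Proof.** Take the points $z_j=1/2+j/(4m)$, $1\le j\le2m$, with weights $e^{-\Lambda z_j^2}$. Put $p=n-m$, and add the points $\delta,2\delta,\dots,p\delta$, each with weight $W$. Let $S$ contain one index from each pair $\{2i-1,2i\}$. Let $t(S)$ consist of $p$ zeros and the exponents $\Lambda z_i$, $i\in S$.

Let $f_i$ be $e^{\Lambda z_iu}$ minus its polynomial interpolant of degree less than $p$ at the added points. Then $V_{t(S)}$ is spanned by the polynomials of degree less than $p$ and the $f_i$ with $i\in S$. Each $f_i$ vanishes at the added points. Let $B_{ji}$ be the orthonormal coordinate of $e^{-\Lambda z_i^2/2}f_i$ at $z_j$.

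As $\delta\to0$, the interpolant tends to a Taylor polynomial, and

$$B_{ji}\longrightarrow e^{-\Lambda(z_i-z_j)^2/2}\,\Pr\{\operatorname{Poisson}(\Lambda z_iz_j)\ge p\}.$$

The Poisson mean is at least $\Lambda/4\ge2p$, so Chebyshev's inequality shows that the probability is at least $1-16/\Lambda\ge0.96$. The first factor is at most $e^{-8(i-j)^2}$ and equals one on the diagonal. Bounding row and column sums, we can fix $\delta$ so that $\|B-I\|\le1/20$.

Let $\Pi_S$ be the coordinate projection in $\mathbb R^{2m}$, and let $\Pi_S'$ project onto the columns of $B$ indexed by $S$. Then $\|\Pi_S'-\Pi_S\|\le1/20$. As $W\to\infty$, the polynomial space tends to the coordinate space of the added points, so $P_{t(S)}\to I_p\oplus\Pi_S'$. These limits are pairwise at least $9/10$ apart.

Finally, $\mathbb E\max\{\xi_1^2,\xi_2^2\}=1+2/\pi$ for independent standard Gaussians. Choosing the larger coordinate in each pair gives

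$$\liminf_{W\to\infty}\mathrm{df}_n\ge p+m(1+2/\pi)-m/10>n+m/2.$$

A sufficiently large $W$ proves both claims. ∎

On this design, every list of accuracy $1/4$ has at least $2^m$ members. By the counting in the proof of Theorem 8, no bound smaller than $cm/\log\Lambda$ can hold in Theorem 1 with $\varepsilon\le1/8$. This establishes the table in Section 1. The construction uses very unequal weights, and particular designs may have much smaller capacity.

## 5. Structural risk minimization

Consider a fixed design with independent observations $y_j\sim N(f_\rho(x_j),\sigma^2/w_j)$. The target function $f_\rho$ is arbitrary and $\sigma>0$ is known. If the exponents $t$ are fixed in advance, linear least squares has risk

$$\mathcal R(t)=\mathbb E\|P_ty-f_\rho\|^2=\|f_\rho-P_tf_\rho\|^2+\sigma^2|t|.$$

The two terms are the approximation and estimation errors. We select the exponents and their number by the structural risk

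$$\widetilde{\mathcal E}(t)=\|y-P_ty\|^2+2\sigma^2|t|,\qquad t\in\Theta:=\bigcup_{n=1}^l[T_1,T_2]^n.$$

This is the criterion of Mallows (1973) for linear models, with no charge for fitting the exponents.

**Theorem 11.** *Let $\hat t$ minimize $\widetilde{\mathcal E}$ over $\Theta$ to within $\sigma^2$. Put $S=2+\|f_\rho\|/\sigma$ and $D=\sqrt\Lambda\log^4(l\Lambda S)$. For every design and all $\eta,\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\|P_{\hat t}y-f_\rho\|^2\le(1+\eta)\min_{t\in\Theta}\mathcal R(t)+\frac{C\sigma^2}\eta\Big(D+\log\frac1\delta\Big).$$

**Proof.** Given Theorem 8, the argument is standard in Gaussian model selection (Birgé & Massart, 2001). Scale so that $\sigma=1$, and write $y=f_\rho+\xi$. Let $\mathcal T$ be the union over $n\le l$ of the lists with $\varepsilon=1/(lS^2)$. Put

$$\theta=\log(4|\mathcal T|/\delta)\le CD+\log(1/\delta).$$

Use Gaussian tails, the $\chi^2$ bounds of Laurent and Massart (2000, Lemma 1), and a union bound. With probability at least $1-\delta$, all $s\in\mathcal T$ satisfy

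$$\big|\|P_s\xi\|^2-|s|\big|\le2\sqrt{|s|\theta}+2\theta,\qquad|\langle\xi,f_\rho-P_sf_\rho\rangle|\le\sqrt{2\theta}\,\|f_\rho-P_sf_\rho\|.$$

The case $|s|=l$ gives $\|\xi\|^2\le2l+3\theta$.

For every $t\in\Theta$,

$$\|P_ty-f_\rho\|^2=\mathcal R(t)+\big(\|P_t\xi\|^2-|t|\big),$$

$$\widetilde{\mathcal E}(t)-\|\xi\|^2=\mathcal R(t)+2\langle\xi,f_\rho-P_tf_\rho\rangle-\big(\|P_t\xi\|^2-|t|\big).$$

Replacing $t$ by its representative in $\mathcal T$ changes $\mathcal R(t)$ and both left sides by at most $\varepsilon(\|f_\rho\|+\|\xi\|)^2\le C\theta$. Uniformly in $t$, each left side therefore differs from $\mathcal R(t)$ by at most

$$C\big(\sqrt{\mathcal R(t)\theta}+\theta\big)\le\frac\eta{10}\mathcal R(t)+\frac{C'\theta}\eta.$$

Combine this with $\widetilde{\mathcal E}(\hat t)\le\widetilde{\mathcal E}(t)+1$ and $(1+\eta/10)^2/(1-\eta/10)\le1+\eta$. ∎

In particular, suppose that the weights equal one and that $f_\rho$ is an $n$-term FPM with exponents in $[T_1,T_2]$. At a fixed confidence level, the mean squared error on the design is at most $(1+o(1))\,n\sigma^2/l$ as $n/D\to\infty$. This is the error of least squares with the exponents known.

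## 6. Construction of FPM

We count arithmetic operations, comparisons, and evaluations of $\exp$ and $\log$ on real numbers.

**Theorem 12.** *Given any design, any data $y$ and any $n\le l$, one can deterministically compute $\hat t\in[T_1,T_2]^n$, together with its least squares coefficients, such that*

$$\|y-P_{\hat t}y\|^2\le\min_{t\in[T_1,T_2]^n}\|y-P_ty\|^2+\varepsilon\|y\|^2.$$

*Each of the following bounds on the number of operations can be achieved, where the constants in the exponents are absolute:*

*(a) $l^{O(1)}\exp(C\sqrt\Lambda L^4)$, and $l^{O(1)}\exp(CL^2)$ if $n\ge50\Lambda$;*

*(b) $C(\Lambda)\,(l/\varepsilon)^{O(1)}$, where $C(\Lambda)$ depends only on $\Lambda$.*

**Proof.** For (a), solve the linear least squares problem for each member of $\mathcal T_n(\varepsilon)$ and keep the best.

For (b), assume $\|y\|=1$. It suffices to achieve error $O(\varepsilon)$. Put $M=n+\lceil2en\Lambda+\log_2(1/\varepsilon)\rceil$. In the divided difference basis of $V_t$, replace $e^{su}$ by its Taylor polynomial of degree $M$. Let $\widetilde V_t$ be the resulting space, and define $\widetilde H$ from the truncated kernel as in (3.1).

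By the Cauchy–Binet formula,

$$\det(e^{t_iz_j})=\sum_{0\le m_1<\dots<m_n}\frac{\det(t_i^{m_k})\det(z_j^{m_k})}{m_1!\cdots m_n!}.$$

All terms are nonnegative when $t$ and $z$ are nonnegative and increasing. Truncation removes the terms with $m_n>M$. After division by $\Delta(t)$, these are homogeneous in $t$ of degree greater than $M-n$. For $t\in[0,\Lambda]^n$ and $z\in[0,1]^n$, the definition of $H$ shows that its homogeneous part of degree $j$ is at most $(n\Lambda)^j/j!$, and that $H\ge1$. Hence

$$0\le H-\widetilde H\le\sum_{j>M-n}\frac{(n\Lambda)^j}{j!}\le\sum_{j>M-n}2^{-j}\le\varepsilon H.$$

As in Lemma 2, $\dim\widetilde V_t=n$ and the projection onto $\widetilde V_t$ is within $\varepsilon$ of $P_t$. The squared distance from $y$ to $\widetilde V_t$ is a ratio of Gram determinants. These are polynomials in $t$ of degree at most $2nM$, and the denominator is positive on $[0,\Lambda]^n$.

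Let $r$ be the smaller of $n$ and the bound of Theorem 1. Enumerate the at most $n^r$ ways of writing $n$ as an ordered sum of at most $r$ multiplicities. For each, the objective is a ratio of polynomials in at most $r$ variables, whose coefficients can be computed by interpolation.

Feasibility of $m$ polynomial inequalities of degree at most $d$ in $r$ real variables can be decided in $(md)^{O(r)}$ operations (Renegar, 1992, Theorem 1.1). By bisection, find a feasible value of the objective within $\varepsilon$ of its minimum. Then repeatedly halve the box of exponents, keeping a half in which that value is feasible, until all sides are at most $\varepsilon/n$. By Lemma 2, any point of the final box is optimal to within $O(\varepsilon)$ for these multiplicities. By Theorem 1, the best of these points is optimal to within $O(\varepsilon)$ for (2.1).

The total cost is $(nM)^{O(r)}l^{O(1)}$, where $M\le Cn\Lambda L$. There are two cases.

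If $n\ge\max\{50\Lambda^2,\sqrt L\}$, then $nM\le n^{O(1)}$ and $r\le C(1+L/\log n)$. Thus $(nM)^{O(r)}\le(n\Lambda/\varepsilon)^{O(1)}$.

Otherwise $r\le n\le50\Lambda^2+\sqrt L$, and

$$r\log(nM)\le C(\Lambda^2+\sqrt L)\log(\Lambda L)\le C'(\Lambda^3+L).$$

Both cases give (b). ∎

By Lemma 2, a small perturbation makes the exponents of $\hat t$ distinct at the cost of another $\varepsilon$. The output is then an ordinary sum of $n$ powers. Running the algorithm for each $n\le l$, with $\varepsilon=\min\{1/2,\sigma^2/\|y\|^2\}$, produces the estimator of Theorem 11.

## 7. Conclusions

When the exponents of a univariate FPM lie in a bounded interval, about $\sqrt\Lambda$ distinct values suffice on any design, and logarithmically many suffice once $n\ge50\Lambda$. For fixed $\Lambda$, global training to additive accuracy takes polynomially many real operations. Under Gaussian noise, fitting the exponents adds an estimation error that does not grow with the number of terms.

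Several restrictions remain. The coefficients are unconstrained, so the fitted model need not obey the bound on $\sum_i|c_i|$ used by Lei et al. (2014). Theorem 11 concerns fixed designs, whereas their analysis concerns random ones. We have not analyzed bit complexity, and the constants are too large to guide practice for very small $n$.

Three problems seem natural. The first is to locate the transition between $n=\Lambda/8$ and $n=50\Lambda$. The second is to replace the additive error in Theorem 12 by a relative one. The third is to decide whether training on arbitrary designs can be polynomial in $\Lambda$ as well. Theorem 10 shows that such an algorithm could not simply enumerate a cover of the spaces $V_t$.
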